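\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\def\RR{\mathbb{R}}
\def\tilG{\widetilde{G}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}
\noindent{\large\textbf{Typical activity concentrates on the domination-reduced graph in threshold-linear networks with uniformly strong inhibition}}\\[4pt]
{\it Claude. Autonomous unpublished manuscript}

\section*{Abstract}
Repeatedly deleting dominated nodes from a directed graph $G$ leaves a reduced graph $\tilG$. Curto showed that this reduction preserves the fixed points of generalized combinatorial threshold-linear networks (gCTLNs), and predicted that it also locates their attractors. We prove a precise form of this prediction for every graph and almost every initial condition, when inhibition is uniformly strong. This means that the parameters $\eps_j$ stay away from $0$ and $1$, and the $\delta_j$ are all comparable to a number $\delta$ that is large in terms of the size of $G$. Theorem 1 bounds the time-averaged activity outside $\tilG$ by a negative power of $\delta$. Theorem 2 shows that the trajectory follows a slow sequence of cliques of $\tilG$, with mean error $O(1/\log\delta)$. Theorem 3 shows that it converges to a fixed point unless $\tilG$ contains a cycle of one-way edges. All three extend to excitatory-inhibitory TLNs whose inhibitory timescale is at most a small multiple of $\delta^{-2}$. Theorem 4 shows that the rate in Theorem 2 is optimal, and that the prediction can fail when the $\delta_j$ are not comparable. The main tool is a volume estimate that limits how often a typical trajectory can switch between sets of active neurons.

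\tableofcontents

\section{Introduction: basic definitions and summary of results}
Let $G$ be a simple directed graph on $[n]=\{1,\dots,n\}$. The following relation between its nodes comes from \cite{fp-paper,curto}.

\begin{definition}
A node $k$ {\em dominates} a node $j$ if $j\to k$, $k\not\to j$, and every other node that sends an edge to $j$ also sends one to $k$.
\end{definition}

Curto \cite{curto} proved that a dominated node stays dominated when another one is deleted, and that deleting dominated nodes for as long as possible always ends at the same {\em reduced graph} $\tilG$. We may therefore compute $\tilG$ in {\em rounds}, each of which deletes all currently dominated nodes. We call the number of rounds the {\em depth} of $G$.

She also proved that the threshold-linear networks (TLNs) built from $G$ and from $\tilG$ have the same fixed points. Those fixed points are often all unstable, so the interest of the reduction rests on a further prediction in \cite{curto}: the attractors should be concentrated on $\tilG$ as well. That prediction was supported by simulations and left without a precise statement or proof. Here we supply both, for all graphs, in the regime of uniformly strong inhibition.

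\paragraph{gCTLNs and strong inhibition.}
The gCTLN with graph $G$ and parameters $0<\eps_j<1$, $\delta_j>0$ is the system on $\RR^n_{\ge0}$ given by
\begin{equation}\label{eq:gctln}
\dot x_i=-x_i+\Big[1+\sum_jW_{ij}x_j\Big]_+,\qquad
W_{ij}=\begin{cases}0&\text{if } i=j,\\-1+\eps_j&\text{if } j\to i,\\-1-\delta_j&\text{otherwise.}\end{cases}
\end{equation}
We have scaled the external input $\theta$ to $1$. When $\eps_j$ and $\delta_j$ do not depend on $j$, this is a CTLN \cite{diversity}. Each gCTLN has an excitatory-inhibitory counterpart, or E-I TLN, with one inhibitory node of timescale $\tau_I$ (see Section~\ref{sec:EI}).

\begin{definition}\label{def:strong}
Fix $K\ge2$. A gCTLN is {\em strongly inhibited} if, for some $\delta\ge\delta_*$,
$$1/K\le\eps_j\le1-1/K\quad\text{and}\quad\delta\le\delta_j\le K\delta\quad\text{for all } j.$$
The corresponding E-I TLN is strongly inhibited if, in addition, $\tau_I\le\kappa\delta^{-2}$.
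\end{definition}

Throughout, $\delta_*$, $\kappa$ and $C$ are positive constants that depend only on $n$ and $K$. Theorems 1--3 assert that suitable constants exist. In particular, they cover every CTLN with fixed $\eps$ and large enough $\delta$. ``Almost every'' refers to Lebesgue measure on the nonnegative initial conditions, and we write
$$\avg{f}=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt .$$

\paragraph{Dynamic domination theorems.}
The first theorem says that the deleted nodes carry almost no activity and have almost no instantaneous effect on the other nodes.

\begin{theorem}[Theorem 1]\label{thm:1}
Consider a strongly inhibited gCTLN or E-I TLN whose graph has depth $r\ge1$. Let $\alpha=1/(2^r-1)$ and $X(t)=\sum_{j\notin\tilG}x_j(t)$. For almost every initial condition:
\begin{itemize}
\item[(i)] $\avg{X}\le C\delta^{-2\alpha}$;
\item[(ii)] for every $M>0$, the set of times with $X(t)>M\delta^{-2}$ has upper density at most $CM^{-\alpha}$;
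\item[(iii)] in the gCTLN case, the nodes $i\in\tilG$ obey the equations of the reduced network up to a small error:
$$\dot x_i=-x_i+\Big[1+\sum_{j\in\tilG}W_{ij}x_j\Big]_++\eta_i(t),\qquad\avg{|\eta_i|}\le C\delta^{-\alpha}.$$
\end{itemize}
\end{theorem}

Nothing is assumed about the type of attractor. Since the exceptional set is null, the bound (i) holds on every stable limit cycle, and for almost every point in the basin of a chaotic attractor.

The second theorem describes what happens inside $\tilG$. A {\em clique} is a nonempty set $\sigma$ of nodes joined pairwise in both directions; single nodes are cliques. A {\em target} of $\sigma$ is an outside node that receives an edge from every node of $\sigma$. The subnetwork on a clique has the fixed point $x^\sigma$, where
$$x^\sigma_i=\frac{1/\eps_i}{1+\sum_{j\in\sigma}(1-\eps_j)/\eps_j}\quad(i\in\sigma),\qquad x^\sigma_i=0\quad(i\notin\sigma).$$

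\begin{theorem}[Theorem 2]\label{thm:2}
For almost every trajectory of a strongly inhibited gCTLN or E-I TLN, there is a piecewise constant function $\sigma(t)$, whose values are cliques of $\tilG$, such that
$$\avg{\|x(t)-x^{\sigma(t)}\|}\le C/\log\delta .$$
For all large $T$, it has at most $CT/\log\delta$ jumps in $[0,T]$.
\end{theorem}

Call an edge $i\to j$ {\em one-way} if $j\not\to i$. The third theorem says that sustained dynamics needs a cycle of such edges that survives the reduction.

\begin{theorem}[Theorem 3]\label{thm:3}
For almost every trajectory of a strongly inhibited gCTLN or E-I TLN, one of the following holds:
\begin{itemize}
\item[(i)] $x(t)\to x^\sigma$ for a clique $\sigma$ of $\tilG$ that has no target in $G$;
\item[(ii)] $\tilG$ has a directed cycle of one-way edges, each of whose nodes is above threshold at arbitrarily late times.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:conv}
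If $\tilG$ has no directed cycle of one-way edges, then almost every trajectory of a strongly inhibited network on $G$ converges to a fixed point. If $\tilG$ is a clique, then the fixed point supported on $\tilG$ attracts almost every trajectory.
\end{corollary}

Note that the corollary places no restriction on the cycles of $G$ itself. Our last theorem shows some limits on how far these results can be improved.

\begin{theorem}[Theorem 4]\label{thm:4}
There are graphs $G_1$ on five nodes and $G_2$ on six nodes with the following properties, for $\eps_j=1/2$ and all large $\delta$.
\begin{itemize}
\item[(i)] $G_1$ has depth $1$. On a nonempty open set of initial conditions, its CTLN satisfies $\avg{X}\ge1/(C\delta^2\log\delta)$ and $\avg{\min_\sigma\|x-x^\sigma\|}\ge1/(C\log\delta)$, where $\sigma$ runs over the cliques of $\tilG_1$.
\item[(ii)] $G_2$ reduces to a single node $v$. For a gCTLN on $G_2$ with one $\delta_j$ equal to $\delta^7$ and the rest equal to $\delta$, a nonempty open set of trajectories oscillates forever while $v$ stays below threshold.
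\end{itemize}
\end{theorem}

Thus dominated nodes need not die out, and the prediction of \cite{curto} is false without some condition on the parameters.

Earlier convergence theorems require special structure in the whole network. They cover symmetric networks \cite{hahnloser} and, in Lienkaemper's thesis \cite[Chapter 10]{thesis}, acyclic graphs and certain acyclic graphs feeding a symmetric one. The thesis already uses domination to constrain trajectories. These results need no strong inhibition and hold for all initial conditions, so Corollary~\ref{cor:conv} does not contain them. For general graphs, attractors have been predicted heuristically from fixed points \cite{core}. Among results valid for all graphs, the closest to ours concern stable fixed points of CTLNs. Curto, Geneson and Morrison \cite{stable} proved that these are supported exactly on the target-free cliques once $\delta(1-\eps)/\eps$ is large in terms of $n$. Geneson \cite{geneson} made the threshold linear in $n$ and showed that some threshold is needed, and Liu \cite{liu} showed that it must grow with $n$. Theorem 2 is a counterpart of that classification for arbitrary attractors.

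The difficulty in Theorem 1 lies in iterating. Domination shows fairly directly that a node deleted in the first round receives net input at most $O(1/\delta)$. But its output is multiplied by weights of size $\delta$, so this is not enough to control later rounds. We need to know that a node cannot linger just above threshold. This fails at unstable fixed points, and we prove it for almost every trajectory by a volume argument. The argument combines two older ideas. One is that competitive flows preserve order in backward time \cite{hirsch}. The other is that a fixed point is unstable when a Perron--Frobenius eigenvalue exceeds the trace \cite{fp-paper,stable}.

The constants we obtain are very large, and the theorems say nothing about the values $\eps=0.25$, $\delta=0.5$ common in simulations. We do not claim that $G$ and $\tilG$ have the same attractors, and we do not know whether $\alpha$ must decrease with the depth.

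\paragraph{Roadmap.}
Section~\ref{sec:EI} puts both network families in a common form and collects bounds valid for every trajectory. Section~\ref{sec:typical} proves the volume estimate and its consequences. Theorems 1--3 are proved in Section~\ref{sec:proofs}, and Theorem 4 in Section~\ref{sec:examples}.

\section{E-I TLNs and gCTLNs in a common form}\label{sec:EI}
Put $\beta_j=1-\eps_j$, $c_j=1+\delta_j$ and $a_j=\eps_j+\delta_j$. The E-I TLN corresponding to \eqref{eq:gctln} is \cite{curto,ocker}
$$\dot x_i=-x_i+\Big[1+c_ix_i+\sum_{j\to i}a_jx_j-x_I\Big]_+,\qquad
\tau_I\dot x_I=-x_I+\Big[\sum_jc_jx_j\Big]_+ .$$
Here $x=(x_1,\dots,x_n)$ always denotes the excitatory rates. They stay nonnegative, so the last threshold can be dropped.

Let $B=-W$, with $W$ as in \eqref{eq:gctln}, and let $w=c\cdot x-x_I$. Then
\begin{equation}\label{eq:common}
\dot x=-x+z,\qquad z=[y]_+,\qquad y=(1+w)\one-Bx,\qquad \dot w=c\cdot\dot x-w/\tau_I .
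\end{equation}
The gCTLN is the same system with the last equation replaced by $w\equiv0$. We treat the two cases together.

Node $i$ is {\em active} when $y_i>0$. A {\em suppressor} of $i$ is a node $k\ne i$ with $k\not\to i$, and $S(i)$ is the set of suppressors of $i$. Differentiating $y$ gives
\begin{equation}\label{eq:y}
\dot y_i=d_i-y_i-s_i,\qquad d_i=1+w+\dot w-\sum_{j\to i}\beta_jz_j,\qquad s_i=\sum_{k\in S(i)}c_kz_k .
\end{equation}

Until Section~\ref{sec:examples}, the network is strongly inhibited. The value of $C$ may change from line to line. We take $\kappa\le1$ small enough, and $\delta_*$ large enough, for the finitely many inequalities that require it. Set
$$\gamma=\frac1{10nK},\qquad q=\frac3\delta .$$

\subsection{Bounds that hold after a transient}

\begin{lemma}\label{lem:bounds}
Every trajectory satisfies the following at all sufficiently large times, for all $i$.
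\begin{itemize}
\item[(a)] $0\le x_i,z_i\le2$, $\ |w|\le C/\delta$, $\ |w|+|\dot w|\le\gamma$, and $-C\delta\le y_i\le2-\delta\sum_{k\in S(i)}x_k$.
\item[(b)] $3\gamma\le d_i\le2$.
\item[(c)] $\max_ky_k\ge0$.
\item[(d)] If $i$ and $k$ suppress each other, then $\min\{y_i,y_k\}\le2/\delta$.
\item[(e)] $y_i-\delta x_i\le q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a gCTLN this follows from $z_i\le1$. For an E-I TLN, let $A=\sum_jc_j\le2nK\delta$, so that $A\tau_I\le1/4$. Since $z_i\le1+[w]_+$, we have $\dot w\le A(1+[w]_+)-w/\tau_I$, which is at most $-w/(4\tau_I)$ when $w\ge1/2$. So eventually $w\le1/2$, $z_i\le3/2$, $x_i\le2$ and $|\dot x_i|\le2$.

The equation for $w$ then gives, eventually, $|w|\le3A\tau_I$ and $|\dot w|\le5A$. Hence $|\dot y_i|\le7A$, and $\dot x_i$ is Lipschitz with constant $9A$. From $\ddot w=c\cdot\ddot x-\dot w/\tau_I$, valid almost everywhere, we get $|\dot w|\le10A^2\tau_I$ eventually. Thus $|w|+|\dot w|\le C\kappa\le\gamma$. The bounds on $y_i$ follow from its definition.

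(b) The upper bound is clear. Let $V=\sum_j\beta_jz_j$. Because $c_k\ge\beta_k$, an active node $j$ has $\dot y_j\le1+\gamma-V-\eps_jz_j$. Therefore, almost everywhere,
$$\dot V\le n[1+\gamma-V]_+-V/K .$$
When $V\ge1-4\gamma$, the right side is at most $5n\gamma-0.8/K=-0.3/K$. So the region $V\le1-4\gamma$ is reached and never left, and in it $d_i\ge1-\gamma-V\ge3\gamma$.

(c) Whenever all $y_k\le0$, we have $\dot y_k\ge3\gamma$ for all $k$.

(d) Whenever $y_i,y_k\ge2/\delta$, we have $s_i,s_k\ge2$, so both decrease at rate at least $2/\delta$.

(e) Suppose $h=y_i(t)>0$, so $h\le2$. By \eqref{eq:y} and (b), $\dot z_i\le2$ almost everywhere, and so $z_i(t-s)\ge h-2s$ for $0\le s\le1$. Hence
$$x_i(t)\ge\int_0^{h/2}e^{-s}(h-2s)\,ds\ge h^2/12 .$$
Finally, $h-\delta h^2/12\le3/\delta$ for every $h$.
\end{proof}

\subsection{Falling and rising nodes}
Say that node $k$ is {\em on} during an interval $J$ if $y_k\ge q$ throughout $J$. A node falls if one of its suppressors is on, and rises if its suppressors produce little output.

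\begin{lemma}\label{lem:rise}
Let $J$ be an interval on which $3\gamma\le d_i\le2$.
\begin{itemize}
\item[(a)] If a suppressor of $i$ is on during $J$, then $\dot y_i\le-1$ at all times in $J$ with $y_i\ge0$.
\item[(b)] If $\int_Js_i\le E$, then for all $t_1\le t$ in $J$,
\begin{align*}
y_i(t)&\ge3\gamma-(3\gamma-y_i(t_1))e^{-(t-t_1)}-E,\\
y_i(t)&\ge\min\{y_i(t_1)+\gamma(t-t_1),\,2\gamma\}-E .
\end{align*}
\item[(c)] If $\int_Js_i\le E$, $z_i\le h$ on $J$, and $h+E<2\gamma$, then $\int_Jz_i\le h(h+E)/\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we have $s_i\ge3$. For (b), let $f(t)=y_i(t)+\int_{t_1}^ts_i$. Then $f-E\le y_i\le f$ and $\dot f=d_i-y_i\ge3\gamma-f$, which gives both bounds. For (c), the second bound shows that any two times in $J$ at which $i$ is active are at most $(h+E)/\gamma$ apart.
\end{proof}

\section{Typical trajectories switch rarely}\label{sec:typical}

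\subsection{A volume estimate}
Let $N$ be the matrix with $N_{ik}=1$ if $k\in S(i)$ and $N_{ik}=0$ otherwise. Given a trajectory, let $D(t)$ be the diagonal $0/1$ matrix that marks its active nodes. Define $P(t)$ by
$$\dot P=\delta\,P\,D(t)N,\qquad P(0)=I .$$
The entries of $P$ are nonnegative and nondecreasing. They can grow at an exponential rate of order $\delta$, for example at a fixed point where two active nodes suppress each other. We call a trajectory {\em typical} if $P_{ij}(t)\le e^{3nt}$ for all $i,j$ and all large $t$. This rate does not depend on $\delta$.

\begin{proposition}\label{prop:volume}
Almost every trajectory is typical.
\end{proposition}

\begin{proof}
Replace $[\,\cdot\,]_+$ in \eqref{eq:common} by $\phi_\nu(y)=\nu^{-1}\log(1+e^{\nu y})$, for $\nu=1,2,\dots$. This gives a smooth, globally Lipschitz system on all of $\RR^n$, or on $\RR^{n+1}$ in the E-I case. In the latter case fix $w(0)=w_0$; in the former put $w_0=0$. Let $\Phi_t:\RR^n\to\RR^n$ be the map $x(0)\mapsto x(t)$, let $Y(t)$ be its Jacobian, and let $D_\nu(t)=\operatorname{diag}(\phi_\nu'(y_i(t)))$. The entries of $D_\nu$ lie in $[0,1]$.

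\smallskip\noindent{\it Step 1: the inverse Jacobian is nonnegative.}
We claim that
\begin{equation}\label{eq:var}
\dot Y=-\mathcal MY,\qquad\mathcal M=I+D_\nu(B-\one g),
\end{equation}
for a row vector $g(t)$ with $\|g\|_\infty\le1/K$. For a gCTLN, take $g=0$. For an E-I TLN, view $c$ as a row vector and let $g$ solve
$$\dot g=-g/\tau_I-(c-g)\mathcal M,\qquad g(0)=0 .$$
As long as $\|g\|_\infty\le1/K$, the entries of $(c-g)\mathcal M$ are bounded by $C\delta^2$, and so $\|g\|_\infty\le C\delta^2\tau_I\le C\kappa<1/K$. Hence $g$ exists and obeys the bound for all $t\ge0$. If $Y$ solves \eqref{eq:var} with $Y(0)=I$, then
$$\dot Y=-Y+D_\nu(\one\,gY-BY),\qquad\tfrac{d}{dt}(gY)=c\dot Y-gY/\tau_I .$$
These are the variational equations for the derivatives of $x(t)$ and $w(t)$ with respect to $x(0)$, with the correct initial values. The claim follows by uniqueness.

Since $\beta_j\ge1/K$ and $c_j\ge1+\delta$, we have $\mathcal M\ge\delta D_\nu N\ge0$ entrywise. Also $\operatorname{tr}\mathcal M\le2n$. The matrix $Q=Y^{-1}$ solves $\dot Q=Q\mathcal M$, so
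$$Q(t)\ge0,\qquad0<\det Q(t)\le e^{2nt},$$
and for each $t$ the norm of $Q(t)$ is bounded uniformly in $x(0)$. Hadamard's theorem states that a $C^1$ map $\RR^n\to\RR^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Thus $\Phi_t$ has an inverse $\Psi$, and every partial derivative $\partial_j\Psi_i$ is nonnegative on $\RR^n$.

\smallskip\noindent{\it Step 2: integration.}
Let $\Omega=[0,R]^n$. Solutions starting in $\Omega$ keep $x\ge0$, so $\phi_\nu(y_i)\le2+[w]_+$. As in Lemma~\ref{lem:bounds}(a), this gives $\dot w<0$ whenever $w\ge1$. Hence $\Phi_t(\Omega)\subseteq[0,R']^n$ for all $t$ and $\nu$, where $R'=R+3+|w_0|$.

On each line parallel to the $j$th axis, $\Psi_i$ is nondecreasing, and on $\Phi_t(\Omega)$ it takes values in $[0,R]$. The integral of $\partial_j\Psi_i$ over the part of the line inside $\Phi_t(\Omega)$ is therefore at most $R$. Changing variables,
\begin{equation}\label{eq:integral}
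\int_\Omega Q_{ij}(t)\,dx(0)=\int_{\Phi_t(\Omega)}\partial_j\Psi_i\,\det(\partial\Psi)\le e^{2nt}R\,(R')^{n-1}.
\end{equation}

\smallskip\noindent{\it Step 3: removing the smoothing.}
As $\nu\to\infty$, the smoothed trajectories converge uniformly on $[0,t]$ to those of \eqref{eq:common}, by Gronwall's inequality. Thus $\liminf_\nu D_\nu\ge D$ at each time. Now
$$Q(t)=I+\sum_{m\ge1}\int_{0<t_1<\dots<t_m<t}\mathcal M(t_1)\cdots\mathcal M(t_m)\,dt_1\cdots dt_m ,$$
and $P(t)$ is the same series with $\delta DN$ in place of $\mathcal M$. All terms are nonnegative. Fatou's lemma gives $P(t)\le\liminf_\nu Q(t)$, and a second application gives the bound in \eqref{eq:integral} for $\int_\Omega P_{ij}(t)$.

It follows that $\sum_{t\in\mathbb N}e^{-5nt/2}P_{ij}(t)$ is integrable on $\Omega$, hence finite almost everywhere. Since $P_{ij}$ is nondecreasing in $t$, almost every point of $\Omega$ is typical. Let $R\to\infty$ and, in the E-I case, apply Fubini's theorem in $w_0$.
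\end{proof}

From here to the end of Section~\ref{sec:proofs}, fix a typical trajectory. Define
$$p_k=\sum_iP_{ik}\ge1,\qquad\Lambda=\sum_k\log p_k .$$
Move the origin of time so that Lemma~\ref{lem:bounds} holds for all $t\ge0$, shifting $p$ and $\Lambda$ along with the trajectory. Each $p_k$ is nondecreasing, and
\begin{equation}\label{eq:Lambda}
\limsup_{t\to\infty}\Lambda(t)/t\le3n^2 .
\end{equation}
For an interval $J=[a,b]$, write $\Lambda(J)=\Lambda(b)-\Lambda(a)$.

\subsection{Cutting time into clean intervals}
Call an interval $J$ {\em $H$-clean} if every node $i$ is either on during $J$ or satisfies $\int_Jz_i\le H\delta^{-2}$. The next lemma shows that repeated switching forces $\Lambda$ to grow.

\begin{lemma}\label{lem:clean}
Let $\mu\ge1$ satisfy $\mu^{2^n}\le\sqrt\delta$. Any interval $J_0$ with $\Lambda(J_0)\le\log(1+\mu^2)$ can be cut into at most $2^n$ intervals that are $C\mu^{2^n}$-clean.
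\end{lemma}

\begin{proof}
Write $J_0=[a,b]$. Call a node {\em heavy} if its total active time in $J_0$ exceeds $\mu/\delta$, and {\em light} otherwise. If $k\in S(i)$, then $\dot p_k\ge\delta p_i$ while $i$ is active. So for heavy $i$,
$$p_k(b)>p_k(a)+\mu\,p_i(a).$$
Suppose that distinct heavy nodes $i_1,\dots,i_m$, with $m\ge2$, satisfy $i_{l+1}\in S(i_l)$ cyclically. Then
$$e^{\Lambda(J_0)}>\prod_{l=1}^m\Big(1+\mu\frac{p_{i_l}(a)}{p_{i_{l+1}}(a)}\Big)\ge1+\mu^m\ge1+\mu^2,$$
contrary to the hypothesis. We can therefore order the nodes so that the light ones come first and each heavy node comes after all its suppressors.

Let $H_0=\mu$ and $H_{m+1}=C_0H_m^2$, for a large constant $C_0=C_0(n,K)$. Then $H_m\le C\mu^{2^n}\le C\sqrt\delta$ for $m\le n$. We show by induction that $J_0$ can be cut into at most $2^m$ pieces such that, on each piece, each of the first $m$ nodes is on or has $\int z\le H_m\delta^{-2}$. Both alternatives pass to subintervals. Let $i$ be the next node and $J$ one of the pieces. We cut $J$ once, allowing either part to be empty.

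{\it Case 1: $i$ is light.} Cut at the first time that $y_i\le q$. Before the cut, $i$ is on. After it, $z_i$ grows at rate at most $2$, and only while $i$ is active. So $z_i\le q+2\mu/\delta$ and $\int z_i\le5\mu^2\delta^{-2}$.

{\it Case 2: $i$ is heavy, and one of its suppressors is on during $J$.} Cut in the same way. After the cut, $\int z_i\le q^2/2$ by Lemma~\ref{lem:rise}(a).

{\it Case 3: $i$ is heavy, and none of its suppressors is on during $J$.} All of them have been treated, so $E=\int_Js_i\le CH_m/\delta$. In particular $q+2E<2\gamma$. Cut at the first time that $y_i\ge q+E$. After the cut, $i$ is on by Lemma~\ref{lem:rise}(b). Before it, Lemma~\ref{lem:rise}(c) gives
$$\int z_i\le(q+E)(q+2E)/\gamma\le C_0H_m^2\delta^{-2}.$$
This completes the induction.
\end{proof}

As a consequence, a node that never gets far above threshold has quadratically small output.

\begin{corollary}\label{cor:square}
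If $h\ge1/\delta$ and $z_i\le h$ on an interval $J$, then
$$\int_Jz_i\le Ch^2\big(1+|J|+\Lambda(J)\big).$$
\end{corollary}

\begin{proof}
This is trivial if $h\ge\gamma$, so assume $h<\gamma$. By Lemma~\ref{lem:clean} with $\mu=1$, we can cut $J$ into at most $C(1+\Lambda(J))$ intervals that are $C$-clean. It suffices to show that $\int z_i\le Ch^2$ on each. This is clear if $i$ is not on. If both $i$ and one of its suppressors are on, the interval has length at most $h$ by Lemma~\ref{lem:rise}(a). If no suppressor of $i$ is on, apply Lemma~\ref{lem:rise}(c) with $E=C/\delta$.
\end{proof}

\section{Proofs of the dynamic domination theorems}\label{sec:proofs}

\subsection{Concentration on the reduced graph}
We measure the recent amount of switching by
$$F(t)=1+\int_0^te^{-\lambda(t-s)}\dot\Lambda(s)\,ds,\qquad\lambda=\frac1{2^{n+1}K}.$$
From this definition and \eqref{eq:Lambda},
\begin{equation}\label{eq:F}
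\avg F\le C,\qquad\Lambda([t-1,t])\le CF(t),\qquad F(s)\le e^{\lambda(t-s)}F(t)\ \text{ for } s\le t .
\end{equation}
In particular, $F(s)^\ell\le e^{(t-s)/(2K)}F(t)^\ell$ whenever $s\le t$ and $0\le\ell\le2^n$.

\begin{lemma}\label{lem:rounds}
If $j$ is deleted in round $m$, then for all large $t$,
$$z_j(t)\le C\delta^{-1}F(t)^{2^{m-1}-1}\qquad\text{and}\qquad x_j(t)\le C\delta^{-2}F(t)^{2^m-1}.$$
\end{lemma}

\begin{proof}
We use induction on $m$. Let $\ell=2^{m-1}-1$, and let $\omega$ be the set of nodes deleted in earlier rounds. Then $\sum_{i\in\omega}x_i\le C\delta^{-2}F^\ell$ for large $t$; for $m=1$ the sum is empty.

Let $k$ dominate $j$ in $G|_{[n]\setminus\omega}$. Then $B_{jk}=c_k$, $B_{kj}=\beta_j$, and $B_{ji}\ge B_{ki}$ for all $i\notin\omega\cup\{j,k\}$. Hence
$$y_j\le(y_k-c_kx_k)+\beta_jx_j+\sum_{i\in\omega}c_ix_i .$$
The first term is at most $q$, by Lemma~\ref{lem:bounds}(e). So for large $t$,
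$$z_j\le\beta_jx_j+C\delta^{-1}F^\ell,\qquad\dot x_j\le-x_j/K+C\delta^{-1}F^\ell .$$
Integrating the second inequality and using \eqref{eq:F} gives $x_j\le C\delta^{-1}F^\ell$ for large $t$. The first inequality then gives $z_j\le C\delta^{-1}F^\ell$, as claimed.

Now apply Corollary~\ref{cor:square} on $[t-1,t]$ with $h=C\delta^{-1}F(t)^\ell$. For all $t$ beyond some $t_*$,
$$\int_{t-1}^tz_j\le C\delta^{-2}F(t)^{2\ell+1}.$$
Since $\dot x_j=-x_j+z_j$, summing over unit intervals gives
$$x_j(t)\le2e^{-(t-t_*)}+C\delta^{-2}\sum_{0\le l\le t-t_*}e^{-l}F(t-l)^{2\ell+1}.$$
By \eqref{eq:F}, this is at most $C\delta^{-2}F(t)^{2\ell+1}$ for large $t$. Finally, $2\ell+1=2^m-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By Proposition~\ref{prop:volume}, it suffices to consider typical trajectories. Lemma~\ref{lem:rounds} gives $(\delta^2X)^\alpha\le CF$ for large $t$, so
$$\avg{(\delta^2X)^\alpha}\le C .$$
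Since $X\le2n$, we have $X\le CX^\alpha$, and (i) follows. Markov's inequality gives (ii). For (iii), observe that $|\eta_i|\le\min\{1,C\delta X\}\le C(\delta X)^\alpha$.
\end{proof}

\subsection{The sequence of cliques}
Suppose all nodes of a clique $\sigma$ are active, and let $\xi$ be the restriction of $x-x^\sigma$ to $\sigma$. Then
\begin{equation}\label{eq:clique}
\dot\xi_i=-\eps_i\xi_i-\sum_{j\in\sigma}\beta_j\xi_j+e_i,\qquad e_i=w-\sum_{k\notin\sigma}B_{ik}x_k\qquad(i\in\sigma).
\end{equation}
Use the norm $|\xi|_\beta=(\sum_i\beta_i\xi_i^2)^{1/2}$. Multiplying \eqref{eq:clique} by $\beta_i\xi_i$ and summing gives, almost everywhere,
\begin{equation}\label{eq:contract}
\tfrac d{dt}|\xi|_\beta\le-|\xi|_\beta/K+|e|_\beta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Choose $\mu$ with $\mu^{2^n}=\sqrt\delta$, so that $2^{-n}\log\delta\le\log(1+\mu^2)\le\log\delta$. Cut $[0,\infty)$ each time $t+\Lambda(t)$ has grown by $\log(1+\mu^2)$, and then subdivide using Lemma~\ref{lem:clean}. The resulting pieces are $C\sqrt\delta$-clean and have length at most $\log\delta$. By \eqref{eq:Lambda}, at most $CT/\log\delta$ of them meet $[0,T]$ when $T$ is large.

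We claim that for each piece $J=[a,b]$ there is a clique $\sigma_J$ of $\tilG$ with
\begin{equation}\label{eq:piece}
\int_J\|x-x^{\sigma_J}\|\le C+C\int_JX .
\end{equation}
Summing \eqref{eq:piece} and applying Theorem~\ref{thm:1}(i) will finish the proof. (If $G=\tilG$, then $X=0$.) The integrand is bounded, so any clique of $\tilG$ works when $|J|\le C+C\int_JX$. Let $\sigma$ be the set of nodes that are on during $J$.

If one node of $\sigma$ suppresses another, then $|J|\le2$ by Lemma~\ref{lem:rise}(a).

If $\sigma$ is empty, use Lemma~\ref{lem:bounds}(c) to choose $i$ with $y_i(a)\ge0$. Since $\int_Js_i\le C\delta^{-1/2}\le\gamma$, Lemma~\ref{lem:rise}(b) gives $y_i\ge\gamma$ on $[a+2,b]$. But $\int_Jz_i\le C\delta^{-3/2}$, so $|J|\le3$.

In the remaining case, $\sigma$ is a clique of $G$. For $k\notin\sigma$,
$$\int_Jx_k\le x_k(a)+\int_Jz_k\le x_k(a)+C\delta^{-3/2}.$$
For $i\in\sigma$, the inequality $y_i(a)>0$ gives $\sum_kB_{ik}x_k(a)\le2$. Also $\int_J|w|\le C\delta^{-1}\log\delta$. Together these give $\int_J|e_i|\le C$, and \eqref{eq:contract} yields $\int_J\|x-x^\sigma\|\le C$.

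If $\sigma$ lies in $\tilG$, take $\sigma_J=\sigma$. Otherwise $\sigma$ contains a deleted node $j$. As $x_j^\sigma\ge1/(1+nK)$, we then have $|J|\le C+C\int_JX$. This proves \eqref{eq:piece}.
\end{proof}

\subsection{Convergence in the absence of one-way cycles}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $U$ be the set of nodes of $\tilG$ that are active at arbitrarily late times. Assume that $G|_U$ has no directed cycle of one-way edges. We must prove (i). Call a quantity {\em small} if it is at most $C\delta^{-1}(\log\delta)^C$.

\smallskip\noindent{\it Step 1: a long window with little switching.}
Let $T_0=(\log\delta)^2$. Since $\avg F\le C$, there are arbitrarily late intervals of length $T_0+1$ on which $\int F\le CT_0$. Let $J_0$ be the first $T_0$ time units of one of them. By \eqref{eq:F}, $F(t)\le C\int_t^{t+1}F\le CT_0$ on $J_0$. Integrating $\dot\Lambda=\dot F+\lambda(F-1)$ gives $\Lambda(J_0)\le CT_0$.

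If $J_0$ is late enough, then $z_j$ is small on $J_0$ for every $j\notin U$, by Lemma~\ref{lem:rounds} and the definition of $U$. Moreover, Corollary~\ref{cor:square} shows that for any node $k$ and any interval $J\subseteq J_0$,
\begin{equation}\label{eq:small}
\text{if $z_k$ is small on $J$, then $c_k\textstyle\int_Jz_k$ is small.}
\end{equation}

\smallskip\noindent{\it Step 2: cutting the window.}
Order the nodes so that those outside $U$ come first, and so that $k$ precedes $i$ for every one-way edge $i\to k$ within $U$. If $i\in U$ and a suppressor $k$ of $i$ comes after $i$, then $i\not\to k$, so $i$ and $k$ suppress each other.

We show by induction that $J_0$ can be cut into at most $2^m$ pieces such that, on each piece, each of the first $m$ nodes is on or has $z\le h_m$, where $h_m\ge q$ is small. Nodes outside $U$ need no cuts. Let $i\in U$ be the next node. By \eqref{eq:small}, there is a small $E>0$ that bounds $\int s_i$ over any subinterval of $J_0$ on which all suppressors of $i$ have $z\le h_m$. Put $h_{m+1}=h_m+2E$, and consider a piece $J$.

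If a suppressor of $i$ is on during $J$, cut at the first time that $y_i\le q$. Then $i$ is on before the cut, and $z_i\le q$ after it by Lemma~\ref{lem:rise}(a).

Otherwise, cut at the first time $t_1$ that $y_i\ge h_{m+1}$. Before the cut, $z_i\le h_{m+1}$. Suppose that $y_i$ later returns to $q$ within $J$, for the first time at $t_2$. On $[t_1,t_2]$, the suppressors that precede $i$ have $z\le h_m$ by induction. Those that come after $i$ have $z\le2/\delta$ by Lemma~\ref{lem:bounds}(d). Lemma~\ref{lem:rise}(b) then gives $y_i(t_2)\ge h_{m+1}-E>q$, a contradiction. So $i$ is on after the cut, and the induction is complete.

\smallskip\noindent{\it Step 3: a target-free clique.}
Some final piece $J=[a,b]$ has length at least $2^{-n}(\log\delta)^2$. Let $\sigma$ be the set of nodes of $U$ that are on during $J$. For every other node, $z$ is small on $J$. By Lemma~\ref{lem:rise}(a), no node of $\sigma$ suppresses another.

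Let $i$ be any node of $G$ with no suppressor in $\sigma$. Then $\int_Js_i$ is small by \eqref{eq:small}, and $y_i(a)\ge-C\delta$. The first bound in Lemma~\ref{lem:rise}(b) gives $y_i\ge2\gamma$ on the second half of $J$. In particular, $i\in\sigma$. This shows that $\sigma$ is nonempty, hence a clique, and that it has no target. It also shows that $y_i(b)\ge2\gamma$ and $x_i(b)\ge\gamma$ for all $i\in\sigma$.

\smallskip\noindent{\it Step 4: trapping.}
Every node $k\notin\sigma$ has a suppressor in $\sigma$. So, as long as $x_i>q$ for all $i\in\sigma$, we have $y_k\le2-\delta q<0$. During that time $s_i=0$ for $i\in\sigma$, and the bounds $y_i\ge2\gamma$ and $x_i\ge\gamma>q$ persist. They therefore hold for all $t\ge b$.

Thus $x_k$ and $\dot x_k$ tend to $0$ for $k\notin\sigma$, and \eqref{eq:clique} holds with $e_i=w+o(1)$. Let $\bar w=\limsup|w|$, which is finite. By \eqref{eq:clique} and \eqref{eq:contract}, both $\limsup\|x-x^\sigma\|$ and $\limsup\|\dot x\|$ are at most $C\bar w$. For a gCTLN, $\bar w=0$. For an E-I TLN, the last equation of \eqref{eq:common} gives $\bar w\le C\tau_I\delta\,\bar w\le\bar w/2$, so again $\bar w=0$. Hence $x\to x^\sigma$ and, in the E-I case, $x_I\to c\cdot x^\sigma$.
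\end{proof}

Corollary~\ref{cor:conv} follows. For its second statement, note that every nonempty proper subset of a clique has a target.

\section{Networks in which a dominated node keeps firing}\label{sec:examples}
The examples attach a weak copy of one node to a cycle. This idea is borrowed from the ``feeble twin'' construction in evolutionary game theory \cite{hofbauer}.

Start with the cycle $0\to1\to2\to3\to0$, with indices read modulo $4$. To form $G_1$, add a node $u$, the edge $0\to u$, and edges from $u$ to all four cycle nodes. Node $1$ dominates $u$, and $\tilG_1$ is the cycle. To form $G_2$, add to $G_1$ a node $v$ that receives an edge from each cycle node and has no other edges. Node $1$ still dominates $u$. Once $u$ is deleted, $v$ dominates every cycle node, so $\tilG_2=\{v\}$.

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Take all $\eps_j=1/2$, $\delta_u=\delta^7$, and $\delta_j=\delta$ for $j\ne u$. The parameter $\delta_u$ does not occur in the equations for $G_1$, which is therefore a CTLN. We treat both graphs at once. For $G_2$, we argue up to the first time that $y_v=0$, and we will see that this time never comes.

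Start close to the point with $x_0=x_3=x_u=1/2$ and all other coordinates zero. There $y_0=1/2$, all other $y_i$ are negative, and $V=\sum_j\beta_jz_j=1/4$. Put $\gamma=1/100$. While $v$ is inactive, the proof of Lemma~\ref{lem:bounds}(b) applies to the other five nodes, so $3\gamma\le d_i\le2$ from time $0$. These nodes also satisfy $0\le x_i\le1$ and $-C\delta\le y_i\le1-\delta\sum_{k\in S(i)}x_k$. Apart from $v$, the suppressors of a cycle node $m$ are $m+1$ and $m+2$.

Consider the condition
$$(\mathrm A_m):\qquad x_m\ge\gamma,\qquad y_m\ge2\gamma,\qquad y_{m+1}<0 .$$
Initially $(\mathrm A_0)$ holds. Under $(\mathrm A_m)$, node $m$ keeps $m+2$ and $m+3$ strictly below threshold, so $s_m=s_{m+1}=0$. By Lemma~\ref{lem:rise}(b), the first two inequalities persist until $y_{m+1}$ reaches $0$, and this happens within time $\log\delta+C$. Call that moment $t_{m+1}$.

At time $t_{m+1}+s$ we have $x_m\ge\gamma e^{-s}$. So for $0\le s<\log(\gamma\delta)$, nodes $m+2$ and $m+3$ remain below threshold, and $y_{m+1}\ge\min\{\gamma s,2\gamma\}$. Hence $(\mathrm A_{m+1})$ holds at $s=3$. By induction we obtain times $t_1<t_2<\cdots$ with
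$$|t_{m+1}-t_m-\log\delta|\le C .$$
The same reasoning shows that node $m$ is inactive on $[t_{m+1}+3,\,t_{m+4}]$. Thus
\begin{equation}\label{eq:swing}
x_m(t_{m+1})\ge\gamma,\qquad x_m(t_{m+4})\le C\delta^{-3}.
\end{equation}

Next we show that $u$ fires on every lap after the first. Comparing the inputs to $u$ and $1$ gives
$$y_u=y_1-(1+\delta)x_1+x_u/2\ge y_1-2\delta x_1 .$$
Let $m\in\{5,9,13,\dots\}$ and $0\le s\le1$. At time $t_m+s$ we have $\gamma s\le y_1\le2s$, and so $x_1\le C\delta^{-3}+s^2$ by \eqref{eq:swing}. Therefore
$$y_u\ge\gamma s-2\delta s^2-C\delta^{-2}\ge\frac1{C\delta}\qquad\text{for }\ \frac\gamma{8\delta}\le s\le\frac\gamma{4\delta}.$$
So $x_u$ reaches $1/(C\delta^2)$ on each of these laps, and a lap takes at most $4\log\delta+C$ time units.

Since $\dot x_u\ge-x_u$, this gives $\avg{x_u}\ge1/(C\delta^2\log\delta)$ for $G_1$. By \eqref{eq:swing} and $\dot x_1\ge-x_1$, the coordinate $x_1$ spends time at least $\log2$ in $[\gamma/4,\gamma/2]$ on each lap. The cliques of $\tilG_1$ are single nodes, for which $x_1^\sigma\in\{0,1\}$. This proves (i).

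For (ii), note that $x_u(0)\ge1/4$ and $t_5\le5\log\delta+C$. Together with the above, this gives $x_u\ge\delta^{-6}/C$ at all times under consideration. Then $y_v\le1-\delta^7x_u\le-1$, so $v$ never reaches threshold, and the oscillation \eqref{eq:swing} continues forever.
\end{proof}

\end{document}
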